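# Assortment Optimization under the Multinomial Logit Model with Directed Product Synergies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained assortment optimization under the multinomial logit model with additive, non-negative product synergies. Lo and Topaloglu solved this problem on synergy graphs of low treewidth. We use the direction of the synergies to replace treewidth by *relay width*. This parameter never exceeds treewidth, and it is zero when synergy flows forward through three tiers of products, however densely. Given a decomposition of relay width $\tau$, we find an optimal assortment in $2^\tau$ times a polynomial number of operations, and we give an exact linear program of comparable size. Four tiers are NP-hard. For every fixed pattern of synergies between product categories, with no loops or two-way links, we obtain an approximation ratio that is optimal under the Unique Games Conjecture. For $k\ge3$ tiers, this ratio is $2/(k-1)$.

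*Keywords:* Assortment optimization, synergy, multinomial logit model, treewidth, approximation threshold

## 1. Introduction

A new product usually draws demand away from the products already on offer. Sometimes it makes another product look better instead [21]. Such effects have a direction. A generic brand may flatter an entry-level national brand, which in turn flatters a premium product, while nothing flows back.

Lo and Topaloglu [15] capture these effects in a synergistic multinomial logit model (MNL), where offering one product can raise the preference weight of another. Their synergy graph joins two products when either acts on the other. Given a tree decomposition of this graph with width $t$ and $O(n)$ nodes, they find an optimal assortment of $n$ products in $O(2^{2t}n^5\log^2 n)$ operations [15, Theorem 3]. On paths, they also recover it from a linear program [15, Theorem 8]. Both results need a sparse graph. We show that direction can take the place of sparsity.

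**Our Contributions:** We consider the unconstrained problem with additive, non-negative synergy weights and arbitrary real profits.

Our main result extends both theorems to graphs of low relay width. Relay width is at most treewidth, and it can be zero when the treewidth is $2n/3$. Given a decomposition of relay width $\tau$, we compute an optimal assortment in $2^\tau$ times a polynomial number of operations (Theorem 4), and we write an exact sales-based linear program (Theorem 7). For fixed $\tau$, the problem is polynomial even when no decomposition is given (Corollary 8).

We then determine how far direction helps when a fixed digraph $H$ specifies which product categories may act on which.

- If $H$ has no walk with three arcs, the relay width is zero. Otherwise the problem is NP-hard (Theorem 2).
- If $H$ has no loop or pair of opposite arcs, we achieve the ratio $2/\chi_H$, where $\chi_H\ge 2$ is given by a fractional coloring problem. Under the Unique Games Conjecture, no better constant is possible unless P = NP (Theorem 9).
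- For every other $H$, even the ratio $n^{\epsilon-1}$ is NP-hard (Theorem 2).

When all synergies are mutual, relay width gives nothing beyond treewidth. For planar synergy graphs, with any directions, we give an approximation scheme (Theorem 11).

**Literature Review:** The closest work after [15] is polyhedral. He, Liu and Tawarmalani [10] transfer convex hulls of monomials to their fractional counterparts. Together with known formulations [2], this transfer covers low treewidth. He, Wu and Zhang [11] obtain exact linear programs for multi-purchase logit models on series-parallel graphs and certain acyclic hypergraphs. They also prove $n^{1-\epsilon}$-inapproximability for general bundles. These tractable cases are described by undirected structure, which cannot separate our easy and hard cases: Theorem 2 has hard instances on bipartite graphs, and those graphs become easy when all arcs point to one side. Chen et al. [5] give a constant-factor approximation for a multi-purchase model with two categories.

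Our exact algorithm adapts several known tools. The reduction of quadratic binary problems to minimum cuts is in [18], and complementation and half-integrality are studied in [9]. The shape of our decompositions, and the idea of absorbing a child through a single shared vertex, come from the work of Jaffke et al. [13] on bipartite treewidth and its generalizations. Our linear programs follow [8, 15] and use the conditioning idea of [20]. What is new is that directions alone supply the sign structure these tools need, for every profit vector at once.

Our rounding builds on Hochbaum's $2/k$-approximation for independent sets in $k$-colored graphs [12]. Here, categories that are two arcs apart also conflict, which leads to a fractional variant of 2-dipath coloring [4]. The matching hardness starts from Khot and Regev [14]. A recent preprint [17] presents a proof of the Unique Games Conjecture; we keep the conjecture as an explicit hypothesis. The planar scheme uses Baker's shifting technique [1].

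**Organization:** Section 2 sets up the model and states the NP-hardness results. Section 3 introduces relay width and the exact algorithm. Section 4 presents the linear programs and the approximation threshold. Section 5 treats resource constraints and planar graphs, and Section 6 lists open questions. Proofs are in the appendices.

## 2. Directed Model and NP-hardness

### 2.1. The Model

Let $V=\{1,\dots,n\}$, with $n\ge2$. Product $i$ has profit $r_i\in\mathbb R$ and base weight $u_i\ge0$. Offering product $j\ne i$ adds $v_i^j\ge0$ to its weight. For an assortment $x\in\{0,1\}^n$, put

$$W_i(x)=x_i\Big(u_i+\sum_{j\ne i}v_i^jx_j\Big),\qquad W(x)=\sum_iW_i(x).$$

Product $i$ is purchased with probability $P_i(x)=W_i(x)/(1+W(x))$. The retailer solves

$$\delta^*=\max_{x\in\{0,1\}^n}\Pi(x),\qquad \Pi(x)=\sum_ir_iP_i(x).\tag{1}$$

The empty assortment shows that $\delta^*\ge0$. An algorithm has *ratio* $\alpha$ if it always returns an $x$ with $\Pi(x)\ge\alpha\delta^*$.

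The *synergy digraph* has an arc $j\to i$ whenever $v_i^j>0$. Its underlying simple graph is the synergy graph $G=(V,E)$, and $m=|E|$. A product with no outgoing arc is a *sink*. The other products form the *core* $C$.

A *category digraph* $H$ is a finite digraph, possibly with loops. In an *$H$-instance*, each product $i$ comes with a category $c(i)\in V(H)$, and $j\to i$ is allowed only if $c(j)\to c(i)$ in $H$. The case of *$k$ tiers* has categories $1,\dots,k$ and arcs $a\to b$ for all $a<b$. We call $H$ *oriented* if it has no loop and no pair of opposite arcs. Walks are directed and may repeat vertices.

### 2.2. The Parametric Problem

As in [15], we fix a target profit $\delta$ and consider

$$\max_{x\in\{0,1\}^n}F_\delta(x),\qquad F_\delta(x)=\sum_i(r_i-\delta)W_i(x).\tag{2}$$

Call product $i$ *high* if $r_i>\delta$ and *low* otherwise. The arc $j\to i$ contributes $(r_i-\delta)v_i^jx_ix_j$ to $F_\delta$. Its sign is therefore decided by its head alone.

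**Claim 1.**

*(i) $F_{\delta^*}(x)\le\delta^*$ for every $x$, with equality exactly when $x$ is optimal.*

*(ii) If $\delta\ge0$, $0<\alpha\le1$ and $F_\delta(x)\ge\alpha\delta$, then $\Pi(x)\ge\alpha\delta$.*

*(iii) For any fixed decisions on the core, $F_\delta$ is maximized by offering all high sinks and no low sinks.*

The problem is NP-hard in general [15]. The next theorem shows that very little directed structure is needed for hardness.

**Theorem 2.** *Fix a category digraph $H$, and consider $H$-instances with profits in $\{0,1\}$.*

*(i) If $H$ has a walk with three arcs, then Problem (1) is NP-hard. In particular, it is NP-hard for four tiers.*

*(ii) If $H$ is not oriented, then for every $\epsilon\in(0,1)$ it is NP-hard to achieve ratio $n^{\epsilon-1}$.*

## 3. Optimal Assortments on Graphs with Low Relay Width

### 3.1. Three Tiers

A set $Y$ of products is *relay-free* if no product in $Y$ has both an in-neighbor and an out-neighbor in $Y$. Such a set may contain a quadratic number of arcs, with coefficients of both signs in $F_\delta$.

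**Lemma 3.** *Let $Y$ be relay-free and let $\delta\in\mathbb R$. Consider any linear function on $\{0,1\}^Y$ plus the terms $(r_i-\delta)v_i^jx_ix_j$ for any set of arcs $j\to i$ inside $Y$. One minimum cut computation on $|Y|+2$ nodes maximizes this function.*

With three tiers, the core lies in the first two tiers and is relay-free. After we fix the sinks by Claim 1(iii), a single cut solves Problem (2). This covers the generic, entry-level and premium products of the introduction, even when every product acts on every product in a later tier. With three equal tiers, that graph has treewidth $2n/3$.

### 3.2. Relay Decompositions

A tree decomposition assigns a bag $X_k$ of vertices to each node $k$ of a tree. Every vertex and every edge lies in some bag, and the nodes whose bags contain a given vertex form a subtree.

A *relay decomposition* is a tree decomposition of $G[C]$ in which every bag is partitioned as $X_k=Y_k\cup Z_k$, so that:

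- **(R1)** $Y_k$ is relay-free.
- **(R2)** $|Y_k\cap X_\ell|\le1$ for every node $\ell$ adjacent to $k$.

Its width is $\max_k|Z_k|$. The *relay width* of an instance is the least width of a relay decomposition. It depends only on the synergy digraph.

An ordinary decomposition of $G$ with width $t$ gives a relay decomposition of width at most $t$: delete the sinks, and put one product of each non-empty bag in $Y_k$. If the synergy digraph has no walk with three arcs, then the single bag $Y_1=C$ has width zero.

To solve Problem (2), we fix the sinks and assign each remaining non-constant term of $F_\delta$ to one bag that contains its variables. Let $f_k$ be the sum of the terms assigned to node $k$. Root the tree, and let $S_k$ be the intersection of $X_k$ with its parent's bag, with $S_k=\emptyset$ at the root. For $\rho\in\{0,1\}^{S_k}$, define

$$J_k(\rho)=\max\Big\{f_k(x)+\sum_{\ell\text{ child of }k}J_\ell(x|_{S_\ell})\ :\ x\in\{0,1\}^{X_k},\ x|_{S_k}=\rho\Big\}.\tag{3}$$

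We enumerate the decisions on $Z_k$ and handle $Y_k$ by Lemma 3.

**Theorem 4.** *Given a relay decomposition of width $\tau$, let $B=n+m+\sum_k(1+|X_k|)^3$. Problem (2) can be solved in $O(2^\tau B)$ operations, and an optimal assortment can be computed in $O(2^\tau B\,(n+m)\log n)$ operations.*

For an ordinary decomposition with width $t\ge1$ and $O(n)$ nodes, the total is $O(2^tt^4n^2\log n)$. This contains Theorem 3 of [15]. The faster running time in this special case comes from known tools, notably the Newton method of [6], and parametric search can be faster still for fixed $t$ [7]. Our contribution is the larger class of instances.

The base 2 is optimal under the Strong Exponential Time Hypothesis. That hypothesis excludes $(2-\epsilon)^tn^{O(1)}$-time algorithms for maximum independent set with a given decomposition of width $t$ [16], and the reduction in [15, Theorem 2] raises the width by at most one.

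Relay width also marks the boundary of tractability for classes defined by categories. Declare each category of $H$ to be either *unrestricted* or *single*, where a single category holds at most one product.

**Corollary 5.** *Fix $H$ and such a declaration. If $H$ has a walk with three arcs whose first three categories are unrestricted, then Problem (1) is NP-hard on these instances. Otherwise, their relay width is at most the number of single categories, and Problem (1) is solvable in polynomial time.*

## 4. Sales-Based Linear Programs

For $X\subseteq V$, let $\mathcal M(X)$ be the following cone. Its coordinates are $y_0\ge0$, one $y_i$ for each $i\in X$, and one $w_{ij}=w_{ji}$ for each edge inside $X$. Its constraints are

$$0\le y_i\le y_0,\qquad \max\{0,y_i+y_j-y_0\}\le w_{ij}\le\min\{y_i,y_j\}.$$

The basic linear program is

$$\begin{aligned}\max\ &\sum_ir_iq_i\\ \text{s.t. }&q_i=u_iy_i+\sum_{j\to i}v_i^jw_{ij}\quad\forall i\in V,\\ &y_0+\sum_iq_i=1,\qquad (y,w)\in\mathcal M(V).\end{aligned}\tag{4}$$

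On a path, this is a rescaled form of the program in [15]. Each assortment $x$ gives a feasible solution with $q=P(x)$, namely $y_0=1/(1+W(x))$, $y_i=y_0x_i$ and $w_{ij}=y_0x_ix_j$.

Every feasible solution has $y_0>0$, since $y_0=0$ would force $q=0$. We write $\xi_i=y_i/y_0$ and $\zeta_{ij}=w_{ij}/y_0$. Our rounding procedures preserve these quantities only in the direction that matters.

**Lemma 6.** *Take a feasible solution of Problem (4) with objective value $\delta$, and let $\alpha>0$. Suppose a random assortment $x$ satisfies*

$$\mathbb E[x_i]\ge\alpha\xi_i,\qquad \mathbb E[x_ix_j]\ge\alpha\zeta_{ij}\quad\forall\, j\to i$$

*for every high $i$, and satisfies the reverse inequalities for every low $i$. Then $\mathbb E[F_\delta(x)]\ge\alpha\delta$.*

### 4.1. An Exact Program

Fix a relay decomposition. For each node $k$ and each $\sigma\in\{0,1\}^{Z_k}$, introduce variables $(y^{k\sigma},w^{k\sigma})\in\mathcal M(X_k)$.

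For a tree edge $k\ell$, put $S=X_k\cap X_\ell$. For $\rho\in\{0,1\}^S$, let $\mu_k(\rho)$ be the sum, over all $\sigma$ that agree with $\rho$ on $S\cap Z_k$, of

$$\begin{cases}y_0^{k\sigma}&\text{if }S\cap Y_k=\emptyset,\\ y_i^{k\sigma}&\text{if }S\cap Y_k=\{i\}\text{ and }\rho_i=1,\\ y_0^{k\sigma}-y_i^{k\sigma}&\text{if }S\cap Y_k=\{i\}\text{ and }\rho_i=0.\end{cases}$$

By (R2), these cases are exhaustive. Problem (5) is Problem (4) with the new variables and the constraints

$$\begin{aligned}&y_i^{k\sigma}=\sigma_iy_0^{k\sigma}&&\forall k,\ \sigma,\ i\in Z_k,\\ &\sum_\sigma(y^{k\sigma},w^{k\sigma})=(y,w)|_{X_k}&&\forall k,\\ &\mu_k(\rho)=\mu_\ell(\rho)&&\forall\text{ tree edges }k\ell,\ \rho\in\{0,1\}^{X_k\cap X_\ell}.\end{aligned}\tag{5}$$

The restriction in the second line includes the coordinate $y_0$.

**Theorem 7.** *For a relay decomposition of width $\tau$, Problem (5) has $O\big(n+m+2^\tau\sum_k(1+|X_k|)^2\big)$ variables and constraints, and its optimal value is $\delta^*$. An optimal assortment can be recovered from any optimal solution in time polynomial in the size of the program. In particular, Problem (4) is already exact for three tiers.*

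A larger program works for all decompositions of a given width at once.

**Corollary 8.** *For every fixed $\tau$, Problem (1) is solvable in polynomial time on instances of relay width at most $\tau$, without a decomposition as input.*

### 4.2. The Approximation Threshold

Let $H$ be oriented. A category is *active* if it has an outgoing arc, and $A$ denotes the set of active categories. Two active categories *conflict* if a walk with one or two arcs leads from one to the other. No category conflicts with itself, because $H$ is oriented.

Let $\chi_H$ be the larger of 2 and the fractional chromatic number of this conflict graph. The latter is the least total weight on conflict-free subsets of $A$ that covers each active category with weight one.

**Theorem 9.** *Fix an oriented category digraph $H$.*

*(i) On $H$-instances, a deterministic polynomial-time algorithm finds an assortment whose expected profit is at least $2/\chi_H$ times the value of Problem (4). In particular, it has ratio $2/\chi_H$.*

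*(ii) The comparison with Problem (4) fails for every constant larger than $2/\chi_H$.*

*(iii) If $\chi_H>2$ and the Unique Games Conjecture holds, then achieving any constant ratio larger than $2/\chi_H$ on $H$-instances is NP-hard.*

| Category digraph | $\chi_H$ | Ratio |
|---|---|---|
| $k\ge3$ tiers | $k-1$ | $2/(k-1)$ |
| $k\ge4$ tiers, with arcs only to the next tier | $3$ | $2/3$ |
| Directed cycle on seven categories | $7/2$ | $4/7$ |

For general $H$, the instances behind (ii) and (iii) use profits $\pm1$, as the model of [15] permits. For the first two rows of the table, profits in $\{0,1\}$ suffice.

## 5. Extensions

### 5.1. Resource Constraints

The fluid model of network revenue management maximizes $r^\top q$ subject to linear resource constraints, where $q$ ranges over

$$\mathcal P=\operatorname{conv}\{P(x):x\in\{0,1\}^n\}.$$

Our programs describe or approximate this polytope.

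**Corollary 10.** *The feasible region of Problem (5) projects onto $\mathcal P$. For an $H$-instance with $H$ oriented, the projection $\mathcal Q$ of the feasible region of Problem (4) satisfies $(2/\chi_H)\mathcal Q\subseteq\mathcal P\subseteq\mathcal Q$.*

Adding the resource constraints to Problem (5) therefore gives the exact fluid value.

### 5.2. Planar Synergy Graphs

The rule that an arc takes its sign from its head also helps when synergies are mutual. It lets us delete low products at a small loss, even when some profits are negative.

**Theorem 11.** *If $G$ is planar and $\epsilon\in(0,1)$, then an assortment with expected profit at least $(1-\epsilon)\delta^*$ can be computed in $2^{O(1/\epsilon)}n^{O(1)}$ operations.*

## 6. Conclusion

Dense synergy is tractable when it passes through few relays. Three questions remain open. We do not know whether a relay decomposition of nearly minimum width $\tau$ can be found in $f(\tau)n^{O(1)}$ time. We have not determined the threshold for every $H$ when profits must be non-negative. Finally, Corollary 5 covers classes defined by categories, and other classes of digraphs may be tractable despite unbounded relay width.

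## A. Graphs with Low Relay Width

Fix $\delta$ and a relay-free set $Y$. Call a product of $Y$ *flipped* if it is low and has an in-neighbor in $Y$. The tail of an arc inside $Y$ has an out-neighbor in $Y$, so it has no in-neighbor there. This proves the following.

**Claim A.1.** *For every arc inside $Y$, the tail is not flipped, and the head is flipped exactly when it is low.*

*Proof of Lemma 3.* Substitute $x_i=1-x_i'$ for flipped products and $x_i=x_i'$ for the others. By Claim A.1, the arc $j\to i$ now contributes $b\,x_i'x_j'$ with $b=|r_i-\delta|v_i^j\ge0$, plus a linear term. Write
$$b\,x_i'x_j'=b\,x_i'-b\,x_i'(1-x_j').$$
Up to a constant, the negative of our function is then a non-negative combination of terms $x_i'(1-x_j')$, $x_i'$ and $1-x_i'$.

Represent these terms by network arcs from $i$ to $j$, from $i$ to a terminal, and from a source to $i$, respectively. The combination equals the capacity of the cut whose source side contains exactly the products with $x_i'=1$. ∎

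*Proof of Theorem 4.* Fix the sinks by Claim 1(iii). Their terms become constants or linear terms in core variables, so the remaining quadratic terms come from arcs inside the core.

The bags in the subtree of a child $\ell$ meet all other bags only within $S_\ell$. By induction from the leaves, $J_k(\rho)$ is therefore the maximum of the sum of all terms assigned to the subtree of $k$, subject to $x|_{S_k}=\rho$. The root value, plus the constant, is the value of Problem (2). Backtracking gives a maximizer.

To compute $J_k$, enumerate the assignments to $Z_k\cup S_k$. There are at most $2^{\tau+1}$ by (R2), and each determines $\rho$. The unassigned variables of the bag lie in $Y_k$. By (R2), each child's function $J_\ell$ depends on at most one of them, and a function of one binary variable is affine. Hence (R1) and Lemma 3 apply.

For each assignment, building and solving the cut problem takes
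$$O\Big((1+|X_k|)^3+\sum_{\ell\text{ child of }k}(1+|X_\ell|)\Big)$$
operations. Summing over assignments and nodes gives $O(2^\tau B)$.

For Problem (1), we use [6, Theorem 3.6]. It optimizes a ratio of linear functions with positive denominator over a subset of $\{0,1\}^d$, using $O(d\log d)$ linear optimizations of the numerator minus a multiple of the denominator. Apply it to the vectors $\big(1,(x_i)_{i\in V},(x_ix_j)_{ij\in E}\big)$, for which $d=1+n+m$. Each linear optimization is an instance of Problem (2). ∎

## B. Analysis of the Sales-Based Linear Program

*Proof of Lemma 6.* Feasibility gives $\sum_i(r_i-\delta)q_i=\delta-\delta(1-y_0)=\delta y_0$. Dividing by $y_0$, we get
$$\sum_i(r_i-\delta)\Big(u_i\xi_i+\sum_{j\to i}v_i^j\zeta_{ij}\Big)=\delta.$$
The coefficients belonging to high products are non-negative, and those belonging to low products are non-positive. Comparing with $\mathbb E[F_\delta(x)]$ term by term proves the lemma. ∎

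**Lemma B.1.** *For every feasible solution of Problem (5), with objective value $\delta$, some random assortment satisfies the hypotheses of Lemma 6 with $\alpha=1$ and has $\mathbb E[x_i]=\xi_i$ for all $i\in C$. An assortment in its support can be found in time polynomial in the size of the program.*

*Proof.* We first define a distribution on each bag. At node $k$, choose $\sigma$ with probability $y_0^{k\sigma}/y_0$. A copy with $y_0^{k\sigma}=0$ vanishes entirely and can be ignored. Let $\xi^\sigma$ and $\zeta^\sigma$ be the coordinates of the chosen copy divided by $y_0^{k\sigma}$. Draw $\theta$ uniformly from $(0,1)$, and set
$$x_i=\begin{cases}\mathbb 1[\theta>1-\xi_i^\sigma]&\text{if $i$ is flipped in }Y_k,\\ \mathbb 1[\theta<\xi_i^\sigma]&\text{for all other }i\in X_k.\end{cases}$$

Conditional on $\sigma$, each $x_i$ has mean $\xi_i^\sigma$, and $x|_{Z_k}=\sigma$. For an arc $j\to i$ inside the bag, there are three cases.

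- If an endpoint lies in $Z_k$, then the constraints of $\mathcal M(X_k)$ force $\zeta_{ij}^\sigma=\xi_i^\sigma\xi_j^\sigma$. This equals $\mathbb E[x_ix_j\mid\sigma]$.
- If both endpoints lie in $Y_k$ and $i$ is high, then neither is flipped, by Claim A.1. Hence $\mathbb E[x_ix_j\mid\sigma]=\min\{\xi_i^\sigma,\xi_j^\sigma\}\ge\zeta_{ij}^\sigma$.
- If both endpoints lie in $Y_k$ and $i$ is low, then only $i$ is flipped. Hence $\mathbb E[x_ix_j\mid\sigma]=(\xi_i^\sigma+\xi_j^\sigma-1)^+\le\zeta_{ij}^\sigma$.

Averaging over $\sigma$ gives the required means and inequalities inside the bag.

For a tree edge $k\ell$ with $S=X_k\cap X_\ell$, this distribution gives $x|_S=\rho$ with probability $\mu_k(\rho)/y_0$. The distributions of adjacent bags therefore agree on their intersection. Sample the root bag, and then sample each child's bag conditional on the products it shares with its parent. The child's other products have not been assigned before, by the subtree property. By induction, each bag has its prescribed distribution. Every arc whose head is in the core lies inside a bag, so all conditions for core products hold.

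Finally, offer all high sinks and no low sinks. For a high sink $i$ and an arc $j\to i$, we have $\mathbb E[x_i]=1\ge\xi_i$ and $\mathbb E[x_ix_j]=\xi_j\ge\zeta_{ij}$. For a low sink, both expectations are zero.

Each bag distribution has $O(2^\tau(1+|X_k|))$ outcomes. We obtain a point of the support by choosing consistent outcomes of positive probability from the root down. ∎

*Proof of Theorem 7.* The size bound follows by counting, since adjacent bags share at most $\tau+1$ products.

The solution of Problem (4) given by an assortment $x$ extends to Problem (5). At node $k$, put its restriction in the copy $\sigma=x|_{Z_k}$ and set the other copies to zero. Thus the optimal value $\delta$ of Problem (5) satisfies $\delta\ge\delta^*\ge0$.

By Lemmas B.1 and 6, a random assortment has $\mathbb E[F_\delta(x)]\ge\delta$. Claim 1(ii) gives an outcome with $\Pi(x)\ge\delta$, so $\delta=\delta^*$. Claim 1(i) then shows that every outcome in the support is optimal.

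For three tiers, use the single bag $Y_1=C$, which adds no restriction to Problem (4). ∎

*Proof of Corollary 8.* Add to Problem (4) a non-negative measure $\nu_S$ on $\{0,1\}^S$ for each $S\subseteq V$ with $|S|\le\tau+2$. Require consistent marginals, total mass $y_0$, and
$$y_i=\nu_{\{i\}}(1),\qquad w_{ij}=\nu_{\{i,j\}}(1,1).$$
This program has polynomial size for fixed $\tau$, and every assortment gives a feasible solution.

Consider any relay decomposition of width at most $\tau$. Define $y_0^{k\sigma}$, $y_i^{k\sigma}$ and $w_{ij}^{k\sigma}$ as the masses of the events
$$\{x|_{Z_k}=\sigma\},\qquad\{x|_{Z_k}=\sigma,\ x_i=1\},\qquad\{x|_{Z_k}=\sigma,\ x_i=x_j=1\}.$$
Each inequality of $\mathcal M(X_k)$ involves only the measure on $Z_k\cup\{i,j\}$, and holds because that measure is non-negative. The first two lines of (5) follow from consistency, which also gives $\mu_k(\rho)=\nu_{X_k\cap X_\ell}(\rho)=\mu_\ell(\rho)$. Every feasible solution thus gives one for Problem (5) with the same $(q,y,w)$. The new program therefore has value $\delta^*$.

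Now process the core products in turn. Add the constraint $y_i=y_0$ if this keeps the value at $\delta^*$, and add $y_i=0$ otherwise. We claim that some optimal assortment always agrees with all the added constraints.

In the first case, Lemma B.1 gives a distribution on optimal assortments with means $\xi$ on the core, and every outcome agrees with the constraints. In the second case, no optimal assortment that agrees with the earlier constraints offers $i$, so the claim persists. Once the core is fixed, Claim 1(iii) with $\delta=\delta^*$ determines the sinks. ∎

## C. The Approximation Threshold

### C.1. Rounding

*Proof of Theorem 9(i).* Take an optimal solution of Problem (4), with value $\delta\ge0$. Put $\lambda=1/\chi_H\le1/2$. We construct a random assortment that satisfies Lemma 6 with $\alpha=2\lambda$.

**Step 1: half-integral values.** Draw $\theta$ uniformly from $(0,1)$, and put
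$$g(s)=\tfrac12\big(\mathbb 1[s>\theta]+\mathbb 1[s>1-\theta]\big),\qquad \bar\xi_i=g(\xi_i)\in\{0,\tfrac12,1\}.$$
The function $g$ is non-decreasing. For each $s\in[0,1]$, we have $\mathbb E[g(s)]=s$, and $g(1-s)=1-g(s)$ almost surely. In particular, $\bar\xi_i+\bar\xi_j-1=g(\xi_i)-g(1-\xi_j)$ almost surely. Monotonicity now gives
$$\mathbb E[\bar\xi_i]=\xi_i,\qquad \mathbb E\min\{\bar\xi_i,\bar\xi_j\}=\min\{\xi_i,\xi_j\},\qquad \mathbb E(\bar\xi_i+\bar\xi_j-1)^+=(\xi_i+\xi_j-1)^+.\tag{C.1}$$

**Step 2: the assortment.** Scale an optimal fractional coloring by $\lambda$, and give any remaining mass to the empty set. This yields a random conflict-free set $I\subseteq A$ that contains each active category with probability exactly $\lambda$. Also toss one coin that shows heads with probability $\lambda/(1-\lambda)$. Take $\theta$, $I$ and the coin to be independent, and offer exactly the following products.

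- A high product $i$ is offered if $\bar\xi_i=1$, or if $\bar\xi_i=1/2$ and $I$ contains no out-neighbor of $c(i)$.
- A low product $i$ is offered if $\bar\xi_i>0$ and $c(i)\in I$, or if $\bar\xi_i=1$, $c(i)\in A\setminus I$ and the coin shows heads.

Since $I$ is conflict-free and $H$ is oriented, three facts hold whenever $a\in I$.

(a) Every product of category $a$ with $\bar\xi>0$ is offered, since no out-neighbor of $a$ lies in $I$.

(b) If $a\to b$, then every high product of category $b$ with $\bar\xi>0$ is offered. Indeed, each out-neighbor of $b$ is two arcs from $a$ and so lies outside $I$.

(c) If $b\to a$, then no product of category $b$ with $\bar\xi=1/2$ is offered. Indeed, $b\notin I$, and $b$ has an out-neighbor in $I$.

**Step 3: the inequalities.** Condition on $\theta$. A low product $i$ is offered with probability exactly $2\lambda\bar\xi_i$ if its category is active, and is never offered otherwise.

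A high product $i$ is offered with probability at least $2\lambda\bar\xi_i$. This is immediate unless $\bar\xi_i=1/2$ and $c(i)$ is active, in which case it follows from (a).

Now consider an arc $j\to i$, and note that $c(j)$ is active. If $i$ is high, we claim that
$$\mathbb E[x_ix_j\mid\theta]\ge2\lambda\min\{\bar\xi_i,\bar\xi_j\}.$$
There is nothing to prove if the minimum is zero. If it is $1/2$, then (a) and (b) show that both products are offered whenever $c(j)\in I$, which has probability $\lambda$. If it is 1, then $i$ is always offered, and $j$ is offered with probability at least $2\lambda$.

If $i$ is low, we claim that
$$\mathbb E[x_ix_j\mid\theta]\le2\lambda(\bar\xi_i+\bar\xi_j-1)^+.$$
If $\bar\xi_j=0$, the left side is zero. If $\bar\xi_j=1$, the left side is at most the probability of offering $i$, which is at most $2\lambda\bar\xi_i$. If $\bar\xi_j=1/2$, then (c) excludes offering both products when $c(i)\in I$. Offering both therefore requires $\bar\xi_i=1$, $c(i)\in A\setminus I$ and heads. The probability is at most $\lambda\,\mathbb 1[\bar\xi_i=1]$, which equals the right side.

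Average over $\theta$, using (C.1) and
$$(\xi_i+\xi_j-1)^+\le\zeta_{ij}\le\min\{\xi_i,\xi_j\}.$$
This gives the hypotheses of Lemma 6. By Claim 1(ii), some outcome has $\Pi(x)\ge2\lambda\delta$. There are $O(n)$ relevant intervals for $\theta$, a constant number of sets $I$, and two coin outcomes. The algorithm evaluates all combinations and returns the best. ∎

### C.2. Tightness

Assume $\chi:=\chi_H>2$, and let $h=|V(H)|$. Linear programming duality gives rational weights $\omega_a\ge0$ on $A$ such that $\omega(A)=\chi$ and $\omega(I)\le1$ for every conflict-free $I$. Let $B_a$ be the set of out-neighbors of $a$.

Take a graph $\Gamma$ with $N\ge1$ vertices and independence number $\iota$. Fix a rational $\gamma\in(0,1/2)$, and put $\eta=\gamma/(2hN\chi)$. For each vertex $s$ of $\Gamma$, create:

- a *promoter* $p_{sa}$ in each category $a\in A$, with profit $-1$ and base weight $\eta\omega_a(|B_a|-1)$;
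- a *target* $z_{sb}$ in each category $b$, with profit $1$ and base weight $0$;
- a *reward arc* $p_{sa}\to z_{sb}$ of weight $\eta\omega_a$, for each $a\in A$ and $b\in B_a$.

For each ordered pair $(s,s')$ of adjacent vertices and each arc $a\to e$ of $H$ with $e\in A$, add the *penalty arcs* $p_{sa}\to p_{s'e}$ and $z_{sa}\to p_{s'e}$, each of weight $N\chi$.

This is an $H$-instance. Its base and reward weights sum to at most $2\eta Nh\chi=\gamma$.

**Lemma C.1.** *This instance satisfies*
$$\frac{\eta\chi\iota}{1+\gamma}\le\delta^*\le\eta\,(N+h^2\chi\iota).$$

*Proof.* When promoter $p_{sa}$ is offered, its base weight and reward arcs together contribute
$$\eta\omega_a\big(1-|\{b\in B_a: z_{sb}\text{ is not offered}\}|\big)\tag{C.2}$$
to the numerator $\sum_ir_iW_i(x)$.

For the lower bound, offer all products of the vertices in a maximum independent set. No penalty arc has both ends offered. The numerator is $\eta\chi\iota$, and the denominator is at most $1+\gamma$.

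For the upper bound, fix an assortment. Let $I_s$ be the set of $a\in A$ such that $p_{sa}$ and all $z_{sb}$ with $b\in B_a$ are offered. By (C.2), the numerator is at most $\eta\sum_s\omega(I_s)\le\eta N\chi$. If some penalty arc has both ends offered, then the denominator exceeds $N\chi$, so $\Pi(x)\le\eta$.

Suppose no penalty arc has both ends offered. Let $a,e\in A$ conflict through a walk from $a$ to $e$. We claim that $\{s:a,e\in I_s\}$ is independent in $\Gamma$. Suppose it contains adjacent vertices $s$ and $s'$. If $a\to e$, then both ends of $p_{sa}\to p_{s'e}$ are offered. If $a\to b\to e$, then both ends of $z_{sb}\to p_{s'e}$ are offered. Either case is a contradiction.

Thus $I_s$ contains a conflict for at most $h^2\iota$ vertices $s$. These vertices have $\omega(I_s)\le\chi$, and all others have $\omega(I_s)\le1$. Since the denominator is at least one, the bound follows. ∎

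*Proof of Theorem 9(ii).* If $\chi_H=2$, use any instance with $\delta^*>0$. Otherwise, let $\Gamma$ be complete, so that $\iota=1$. Set every $\xi_i$ to $1/2$. Set $\zeta$ to $1/2$ on reward arcs and to $0$ on penalty arcs.

After normalization, this is a feasible solution of Problem (4) with value at least $\eta N\chi/(2(1+\gamma))$. By Lemma C.1, the ratio of $\delta^*$ to the value of Problem (4) is at most
$$2(1+\gamma)\Big(\frac1\chi+\frac{h^2}{N}\Big).$$
Let $N\to\infty$ and $\gamma\to0$. ∎

*Proof of Theorem 9(iii).* Under the Unique Games Conjecture, for every fixed $\gamma>0$, it is NP-hard to distinguish $\iota\ge(1/2-\gamma)N$ from $\iota\le\gamma N$ [14]. By Lemma C.1, these two cases give
$$\delta^*\ge\eta N\,\frac{\chi(1/2-\gamma)}{1+\gamma}\qquad\text{and}\qquad\delta^*\le\eta N(1+h^2\chi\gamma),$$
respectively. The ratio of the second bound to the first tends to $2/\chi$ as $\gamma\to0$. For small enough $\gamma$, an algorithm with a larger constant ratio distinguishes the two cases. ∎

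For $k$ tiers, every conflict comes from a single arc, so the proof remains valid with $B_a=\{k\}$. If arcs go only to the next tier, then $|B_a|=1$ already. In both cases all base weights vanish. We may then give the promoters profit $0$ without changing any of the bounds.

## D. Planar Synergy Graphs

*Proof of Theorem 11.* Let $L=\lceil3/\epsilon\rceil\ge4$, and divide each component of $G$ into breadth-first layers. There are at most $n+1$ sets of the form $T=\{i:r_i>\delta\}$. For each such $T$ and each residue $s$ modulo $L$, impose two restrictions:

- Products outside $T$ in layers congruent to $s-1$, $s$ or $s+1$ are not offered.
- Products of $T$ in layers congruent to $s$ are offered.

All products in layers congruent to $s$ are now fixed. Each component of the remaining graph lies within fewer than $L$ consecutive layers. A tree decomposition of width $O(L)$ can therefore be found in $2^{O(L)}n^{O(1)}$ operations [1, 3].

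Substitute the fixed values into $F_\delta$. Recursion (3), evaluated by full enumeration in each bag, maximizes the resulting quadratic function. The method of [6] then maximizes $\Pi$ under the restrictions. Return the best assortment over all $T$ and $s$.

For the guarantee, take $\delta=\delta^*$, its set $T$ of high products, and an optimal assortment $x^*$. Choose $s$ uniformly, and delete from $x^*$ the low products excluded by the first restriction. Each low product survives with probability exactly $1-3/L$.

Expand $F_{\delta^*}$ into one term for each product and each arc. A positive term involves at most one low product, so it survives with probability at least $1-3/L$. A negative term involves at least one low product, so it survives with probability at most $1-3/L$. The expected value after deletion is therefore at least
$$(1-3/L)F_{\delta^*}(x^*)=(1-3/L)\delta^*.$$

Now add the high products required by the second restriction. None of their low neighbors is offered, so this creates only non-negative terms. By Claim 1(ii), for some $s$ the resulting assortment has expected profit at least $(1-3/L)\delta^*\ge(1-\epsilon)\delta^*$. ∎

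## E. Other Proofs

*Proof of Claim 1.* Part (i) follows from the identity
$$F_\delta(x)-\delta=(1+W(x))(\Pi(x)-\delta).$$
For (ii), we have $\sum_ir_iW_i(x)\ge\alpha\delta+\delta W(x)\ge\alpha\delta(1+W(x))$. For (iii), the variable of a sink $i$ occurs only in $(r_i-\delta)x_i(u_i+\sum_jv_i^jx_j)$. The last factor is non-negative and depends only on the core. ∎

*Proof of Theorem 2.* Let $\Gamma$ have $N\ge1$ vertices and independence number $\iota$. Give each vertex $s$ a promoter $p_s$ of profit 0 and a target $z_s$ of profit 1. All base weights are zero, and the arc $p_s\to z_s$ has weight $1/N$. For each edge $ss'$, add one penalty arc of weight $N$, from a product of one endpoint to the promoter of the other. We specify these arcs below.

For an assortment $x$, let $S$ be the set of vertices whose promoter and target are both offered. The numerator of $\Pi(x)$ is $|S|/N$. If some penalty arc has both ends offered, then $\Pi(x)\le1/(N+1)$. Otherwise, $S$ is independent and $\Pi(x)=|S|/(N+|S|)$. Every independent set arises in this way, so
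$$\delta^*=\frac{\iota}{N+\iota}.\tag{E.1}$$

For (i), let $a_1\to a_2\to a_3\to a_4$ be a walk in $H$. Maximum independent set is NP-hard on graphs with a given proper 3-coloring. Indeed, subdividing every edge twice gives such a graph and raises the independence number by the number of original edges [19].

For a vertex $s$ of color $\ell$, place $p_s$ in category $a_\ell$ and $z_s$ in category $a_{\ell+1}$. If an edge joins $s$ of color $\ell$ to $s'$ of color $\ell+1$, use the penalty arc $p_s\to p_{s'}$. If it joins $s$ of color 1 to $s'$ of color 3, use $z_s\to p_{s'}$. This is an $H$-instance, and (E.1) proves (i).

The targets of color-3 vertices lie on no penalty arc. We may merge them into one product without affecting (E.1).

For (ii), take a walk $a\to b\to a$ in $H$, where possibly $a=b$. Place all promoters in $a$ and all targets in $b$, and use penalty arcs of the form $z_s\to p_{s'}$. The synergy graph is bipartite, and $n=2N$.

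By (E.1), $\iota/2\le N\delta^*\le\iota$. An algorithm with ratio $n^{\epsilon-1}$ would therefore estimate $\iota$ within a factor $2(2N)^{1-\epsilon}$. For large $N$, this is at most $N^{1-\epsilon/2}$, and such an estimate is NP-hard to obtain [22]. ∎

*Proof of Corollary 5.* If the stated walk exists, use the reduction for Theorem 2(i) with the color-3 targets merged. If $a_4$ is single, it receives only this merged product.

Otherwise, the core products in unrestricted categories form a relay-free set $Y$. Indeed, a walk $j\to i\to\ell$ inside $Y$ extends by an arc out of the core product $\ell$, which would give the excluded walk in $H$. Apply Theorem 4 to the single bag $C$, partitioned into $Y$ and $C\setminus Y$. ∎

*Proof of Corollary 10.* Let $\mathcal Q$ be the projection onto $q$ of either feasible region. Take $\alpha=1$ for Problem (5) and $\alpha=2/\chi_H$ for Problem (4). Every assortment gives a feasible solution, so $\mathcal P\subseteq\mathcal Q$.

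The constraints do not involve the profits. Theorems 7 and 9(i) therefore give
$$\max_{q\in\mathcal P}r^\top q\ \ge\ \alpha\max_{q\in\mathcal Q}r^\top q\qquad\text{for every }r\in\mathbb R^n.$$
No hyperplane can then separate a point of $\alpha\mathcal Q$ from the polytope $\mathcal P$, so $\alpha\mathcal Q\subseteq\mathcal P$. ∎
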